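# An Elementary Proof of the NetworkNet Error Bound for Random Networks with Nodal Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Count-valued networks are often observed together with many attributes of their nodes. The NetworkNet estimator of Xing and Yu (2026) uses deep neural networks to learn nodal expansiveness and popularity from such data. Their main theorem bounds its error at the observed nodes by $O_p(n^{-\tilde\gamma/(2\tilde\gamma+\tilde s)}\log^2 n)$. We give a self-contained proof of this rate that uses no covering numbers, empirical process theory or imported approximation theorem. The noise enters only through the degrees, so one Cauchy–Schwarz inequality controls it. A rescaling removes the penalty. Approximation is needed only on a finite set, where ReLU units carry out digit arithmetic exactly. The original theorem invokes a supplementary assumption that is missing from its arXiv text. We replace it by two explicit conditions, and show that our bound on the scaling constant is sharp and that the other condition is automatic when the attribute matrix has full row rank.

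## 1 Introduction

In citation, trade and lending networks, some participants send many links and others attract many. Relating these two tendencies to observed attributes is a basic task of network analysis, and it is hard when the attributes are numerous and act nonlinearly.

Xing and Yu (2026) propose NetworkNet for this task. It combines a Poisson model for the edge counts with two neural networks of LassoNet type (Lemhadri et al. 2021). Their Theorem 1 gives a nonparametric convergence rate for the fitted functions, with an attribute dimension that may far exceed the number $n$ of nodes. This leads to our question:

*How much of the theory of deep learning does this rate need?*

Two lines of earlier work are relevant. In degree-based network models, the degree sequence is sufficient, and dense networks permit consistent estimation of a separate parameter for every node (Chatterjee et al. 2011; Yan et al. 2016). Xu and Wang (2021) treat Poisson edges. These results concern unrestricted nodal parameters, whereas NetworkNet optimizes over a nonconvex class that need not contain the truth.

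In deep nonparametric regression, such classes are handled by combining an approximation theorem, an entropy or pseudo-dimension bound, and an empirical process inequality (Schmidt-Hieber 2020; Kohler and Langer 2021). The closest setting is that of Liu et al. (2020), whose result restricts the input dimension and carries the factor $(\log n)^{5+4\tilde\gamma/\tilde s}$. The approximation theorems are substantial in themselves. Lu et al. (2021) treat general width and depth up to logarithmic factors, Yang (2025) removes those factors, and Nagler (2026) obtains the sharp rate with bounded weights.

Our proof makes three simplifications. First, following the degree-based view, we bound the noise over all $2n$ nodal values at once. For a fixed scaling constant this costs only $n^{-1/2}$, which is below the target rate, so the complexity of the neural class never enters. Second, the familiar rescaling invariance of ReLU networks (Neyshabur et al. 2015) eliminates both the penalty and the hierarchy constraint. Third, we approximate only at the design points. Exceptional regions near cell boundaries then disappear, and a single long-division routine performs localization, decoding and multiplication.

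The ingredients of the third step have clear precedents. Bit extraction comes from Bartlett et al. (1998) and was applied to approximation by Yarotsky (2018). The division of storage between width and depth follows Lu et al. (2021). Encoding a smooth sequence by its higher-order differences appears in Nagler (2026). Exact thresholding on finite sets is standard in memorization results such as Vardi et al. (2022), and errors are propagated through compositions as in Schmidt-Hieber (2020). Our contribution is the short combined argument.

The comparison with the original has one limitation. The arXiv text of Xing and Yu (2026) omits the supplement containing their proof and one hypothesis, whose reference prints as "??". We prove their rate with Assumption 3 below in place of that hypothesis. We cannot verify that the two coincide. Theorem 2 shows how far our replacement is necessary or removable.

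Section 2 states the model and results, and Section 3 discusses their scope. All proofs are in the Supplementary Materials at the end of this paper.

## 2 Methods

### 2.1 Notation

The data are edge counts $A_{ij}$, $i\ne j$, and fixed attribute vectors $x_1,\dots,x_n\in[-R,R]^p$, which form the rows of $X$. For a pair of functions $\eta=(\alpha,\beta)$, let
$$\|\eta\|_{n,2}^2=\frac1n\sum_{i=1}^n\{\alpha(x_i)^2+\beta(x_i)^2\}.$$
We call $\eta$ *balanced* if $\sum_i\alpha(x_i)=\sum_i\beta(x_i)$.

We write $\|\cdot\|$ for the Euclidean norm, $\sigma(t)=\max(t,0)$, and $\Delta y_i=y_{i+1}-y_i$. Positive constants $c,C$ may change from line to line. They depend only on the fixed parameters in the assumptions, and never on $n$, $p$, the design or the true functions. All $O_p$ statements are uniform over the true functions, which is how we read the supremum in the original theorem.

### 2.2 NetworkNet

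For a balanced pair $\eta_0=(\alpha_0,\beta_0)$ and a scaling constant $Z_n$, the edges are independent with
$$A_{ij}\sim\mathrm{Poisson}(\lambda_{ij}),\qquad \log\lambda_{ij}=\{\alpha_0(x_i)+\beta_0(x_j)\}/Z_n .$$
The loss is
$$\mathcal L(\eta)=\sum_{i\ne j}\Big[e^{\{\alpha(x_i)+\beta(x_j)\}/Z_n}-A_{ij}\{\alpha(x_i)+\beta(x_j)\}/Z_n\Big].$$

A *plain network* is a fully connected ReLU network of a given architecture, with $L$ hidden layers and smallest hidden width $W$. NetworkNet represents each of $\alpha,\beta$ as $x\mapsto\theta'x+h(x)$, where $h$ is a plain network. It minimizes
$$\mathcal L(\eta)+\lambda_1\|\theta_\alpha\|_1+\lambda_2\|\theta_\beta\|_1 \tag{1}$$
over balanced pairs, subject to $\|W^{(1)}_j\|_\infty\le M|\theta_j|$ for every $j$ in both networks. Here $W^{(1)}_j$ contains the first-layer weights of attribute $j$. The tuning parameters $\lambda_1,\lambda_2\ge0$ and $M>0$ are arbitrary and may depend on the data.

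Since the infimum need not be attained, $\hat\eta=(\hat\alpha,\hat\beta)$ denotes any feasible pair whose objective is within $\epsilon_n\in[0,n]$ of it. This includes every exact minimizer.

We also allow an optional constraint $|\alpha|,|\beta|\le B_n$ on $[-R,R]^p$, where $R+1\le B_n\le\infty$. The choice $B_n=\infty$ gives problem (4) of Xing and Yu (2026).

### 2.3 Theoretical Results

**Definition 1** (Hölder smoothness). Let $\gamma>0$ and $m=\lceil\gamma\rceil$. A function on $\mathbb R^s$ is *$(\gamma,R)$-smooth* if its partial derivatives of orders $0,\dots,m-1$ are bounded by $R$, and those of order $m-1$ are Hölder continuous with exponent $\gamma-m+1$ and constant $R$.

**Definition 2** (Compositional class). The class $\mathcal F$ consists of the functions $e_J\circ\dots\circ e_1$, where $e_u:\mathbb R^{k_u}\to\mathbb R^{k_{u+1}}$, $k_1=p$ and $k_{J+1}=1$. Each component of $e_u$ is a $(\gamma_u,R)$-smooth function of at most $s_u$ coordinates.

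Put $m_u=\lceil\gamma_u\rceil$ and $\tilde\gamma_u=\gamma_u\prod_{v>u}(\gamma_v\wedge1)$. Let $(\tilde\gamma,\tilde s)$ be a pair $(\tilde\gamma_u,s_u)$ minimizing $\tilde\gamma_u/s_u$, and set
$$\rho=\frac{\tilde\gamma}{2\tilde\gamma+\tilde s}<\frac12 .$$

**Assumption 1** (Smoothness). $\alpha_0,\beta_0\in\mathcal F$, where all parameters of $\mathcal F$ except $p$ are fixed.

This is Assumption 1 of Xing and Yu (2026), with the class parameters held fixed as in Liu et al. (2020). Xing and Yu bound the top-order Hölder seminorm of a component and its range on a cube. Taylor's formula then bounds its derivatives near the cube, and a smooth cutoff gives Definition 1. We do not need their Assumption 2 on sparsity and the growth of $p$.

**Assumption 2** (Architecture). For a constant $c_0>0$,
$$L\ge11\sum_um_u^2,\qquad W\ge32\max_uk_{u+1}(m_u+s_u)^{s_u+1},\qquad LW\ge c_0n^{1/2-\rho}.$$

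This is weaker than their Assumption 3, since $m_u^2\le4\lceil\gamma_u^2\rceil$ and $1/2-\rho=\tilde s/\{2(2\tilde\gamma+\tilde s)\}$. Their width condition contains an undefined symbol $r_u$. We read that condition as its counterpart A1(iii) in Liu et al. (2020): $r_u=k_{u+1}$, the output dimension is one, and $W$ refers to the hidden layers.

To replace the missing hypothesis, define the observable quantity
$$\hat B=\max_{i\ne j}\sigma\big(-\hat\alpha(x_i)-\hat\beta(x_j)\big).$$

**Assumption 3** (Scale and range).

(i) $Z_n\ge c_0$ and $Z_n=O(n^{1/2-\rho}\log^2n)$.

(ii) $\hat B=O_p(Z_n+\log^4n)$.

The lower bound on $Z_n$ keeps the expected edge counts bounded away from zero and infinity, in line with the stated purpose of $Z_n$. Part (ii) excludes only extremely negative fitted values. Since $\hat B\le2B_n$, it holds by construction for uniformly bounded network classes, as used by Schmidt-Hieber (2020).

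**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and $Z_n\ge c_0$. Let $T=1+\hat B/Z_n$. For all large $n$ and all $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\|\hat\eta-\eta_0\|_{n,2}\le C\Big(\sqrt T\,n^{-\rho}+\frac{TZ_n}{\sqrt{\delta n}}\Big). \tag{2}$$
*In particular, under Assumptions 1–3, uniformly in $\eta_0$ and for arbitrary $p$,*
$$\|\hat\eta-\eta_0\|_{n,2}=O_p\Big(n^{-\frac{\tilde\gamma}{2\tilde\gamma+\tilde s}}\log^2n\Big). \tag{3}$$

Equation (3) is the conclusion of Theorem 1 of Xing and Yu (2026). The logarithm can often be dropped, as (2) shows directly.

**Corollary 1.** *Under Assumptions 1 and 2, if $B_n=O(1)$ and $c_0\le Z_n=O(n^{1/2-\rho})$, then $\|\hat\eta-\eta_0\|_{n,2}=O_p(n^{-\rho})$.*

The next result examines Assumption 3. It is not used to prove Theorem 1.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, $Z_n\ge c_0$ and $B_n=\infty$.*

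*(a) For every design, truncating $\hat\alpha,\hat\beta$ to $[-R,R]$ after fitting gives error $O_p(n^{-\rho}+Z_n/\sqrt n)$ in $\|\cdot\|_{n,2}$.*

*(b) If $X$ has rank $n$, then Assumption 3(ii) holds automatically and $\|\hat\eta-\eta_0\|_{n,2}=O_p(Z_n/\sqrt n)$. If also $\epsilon_n=o(n)$, then $\|\hat\eta-\eta_0\|_{n,2}\ge cZ_n/\sqrt n$ with probability tending to one.*

**Remark 1.** The printed assumptions of the original theorem allow designs of rank $n$, and the simulation design of Xing and Yu has rank $n$ almost surely. For such designs, with $Z_n\ge c_0$ and $\epsilon_n=o(n)$, conclusion (3) holds if and only if $Z_n=O(n^{1/2-\rho}\log^2n)$. The growth condition in Assumption 3(i) therefore cannot be weakened.

## 3 Conclusion and Discussion

The NetworkNet rate is the approximation error of the prescribed architecture. Each node takes part in $2(n-1)$ edge observations, so the statistical error can be controlled without using the structure of the neural class.

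The results concern global near-minimizers of (1), evaluated at the observed nodes. They do not address convergence of a training algorithm, attribute selection or prediction at new nodes. Our comparison networks have large weights, which (1) permits. A variant that bounded individual weights would need a different comparison network and a condition on the penalties.

## Supplementary Materials

### S.1 Proof of Theorem 1

We use the following deterministic fact, proved in Section S.2.

**Proposition 1.** *Under Assumption 2, for all large $n$ and every $f\in\mathcal F$, there is a plain network $h$ with $|h|\le R$ and $\max_i|h(x_i)-f(x_i)|\le Cn^{-\rho}$.*

Apply it to $\alpha_0$ and $\beta_0$. Since $\eta_0$ is balanced, shifting one output bias by $O(n^{-\rho})$ gives a balanced pair $\eta^*$ of plain networks. This pair is within $Cn^{-\rho}$ of $\eta_0$ at every node, and for large $n$ its sup norms are less than $B_n$.

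**Step 1: removing the penalty.** In each network of $\eta^*$, multiply the first-layer weights and biases by $\tau>0$ and divide the next layer's weights by $\tau$. This leaves the function unchanged. Add the skip coefficients $\theta_j=\tau\|W_j^{(1)}\|_\infty/M$, where $W_j^{(1)}$ denotes the original weights, and shift one output bias to restore balance.

The resulting pair is feasible for small $\tau$. As $\tau\to0$, it converges uniformly on $[-R,R]^p$ to $\eta^*$, and its penalty tends to zero. The infimum of (1) is therefore at most $\mathcal L(\eta^*)$. Since the penalty of $\hat\eta$ is nonnegative,
$$\mathcal L(\hat\eta)\le\mathcal L(\eta^*)+\epsilon_n. \tag{4}$$

**Step 2: reducing the noise to the degrees.** For a balanced pair $\eta$, put
$$a_i=\frac{(\alpha-\alpha_0)(x_i)}{Z_n},\qquad b_j=\frac{(\beta-\beta_0)(x_j)}{Z_n},\qquad w=(a,b)\in\mathbb R^{2n},\qquad u_{ij}=a_i+b_j.$$
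Thus $\|\eta-\eta_0\|_{n,2}=Z_n\|w\|/\sqrt n$. Let $S\in\mathbb R^{2n}$ list the out-degrees and then the in-degrees, each minus its mean. With $\phi(u)=e^u-1-u$,
$$\mathcal E(w):=\mathcal L(\eta)-\mathcal L(\eta_0)=\sum_{i\ne j}\lambda_{ij}\phi(u_{ij})-\langle S,w\rangle. \tag{5}$$

We have $|\log\lambda_{ij}|\le2R/c_0$, so $\mathbb E\|S\|^2=2\sum_{i\ne j}\lambda_{ij}\le Cn^2$. Hence $V=1+\|S\|/n$ satisfies
$$\mathbb EV^2\le C,\qquad |\langle S,w\rangle|\le nV\|w\|\quad\text{for all }w. \tag{6}$$

**Step 3: comparing the losses.** Balance gives $\sum_ia_i=\sum_jb_j$, and so
$$2n\|w\|^2\ \ge\ \sum_{i\ne j}u_{ij}^2=n\|w\|^2+2\Big(\sum_ia_i\Big)^2-\sum_i(a_i+b_i)^2\ \ge\ (n-2)\|w\|^2. \tag{7}$$
We also have
$$\phi(u)\ge\frac{u^2}{2+\sigma(-u)}. \tag{8}$$
This is clear for $u\ge0$. For $u=-v<0$ it reads $(2+v)e^{-v}+v-2\ge0$, and the left side vanishes at $v=0$ and has derivative $1-(1+v)e^{-v}\ge0$.

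Use stars and hats for the quantities belonging to $\eta^*$ and $\hat\eta$. The $u^*_{ij}$ are bounded, so $\phi(u_{ij}^*)\le C(u_{ij}^*)^2$. Then (4)–(7) and $\epsilon_n\le n$ give
$$\mathcal E(\hat w)\le Cn(\|w^*\|^2+V^2). \tag{9}$$
On the other hand, $\hat u_{ij}\ge-(\hat B+2R)/Z_n\ge-CT$, so (5)–(8) give
$$\mathcal E(\hat w)\ge\frac{cn}{T}\|\hat w\|^2-nV\|\hat w\|.$$
Combining the two bounds and using $T\ge1$, we obtain
$$\|\hat w\|\le C\big(\sqrt T\,\|w^*\|+TV\big).$$

Multiply by $Z_n/\sqrt n$. Since $\|\eta^*-\eta_0\|_{n,2}\le Cn^{-\rho}$, Markov's inequality for $V^2$ yields (2). Under Assumption 3, $T=O_p(\log^4n)$ and $TZ_n=Z_n+\hat B=O_p(n^{1/2-\rho}\log^2n)$, which proves (3). ∎

### S.2 Proof of Proposition 1

A *program* proceeds in rounds. Each round evaluates *gates* $\mathbb I\{a\ge0\}\,b$, where $a,b$ are affine functions of the previous round's outputs, or of the input in the first round. The result is an affine function of the last round's outputs.

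A program has *size* $(G,D)$ if it uses at most $G$ gates per round and at most $D$ rounds. Affine operations are free, and carrying a number through a round costs one gate.

**Lemma 1.** *On any finite set of inputs, a program of size $(G,D)$ agrees with a ReLU network with $D$ hidden layers of width $2G$.*

*Proof.* At each gate, $a$ and $b$ take finitely many values. Choose $\varepsilon>0$ so that no value of $a$ lies in $[-2\varepsilon,0)$, and choose $\kappa\ge\max|b|/\varepsilon$. On these values,
$$\mathbb I\{a\ge0\}\,b=\sigma\big(\kappa(a+\varepsilon)+b\big)-\sigma\big(\kappa(a+\varepsilon)\big).\qquad∎$$

Below, $N\ge2$ and $D,m\ge1$ are integers. Note that $ND\le N^D$.

**Lemma 2.** *Programs compute the following maps exactly.*

*(a) The map $(z,y)\mapsto(\lfloor z\rfloor y,\ z-\lfloor z\rfloor)$ on $[0,N^D)\times\mathbb R$, with size $(3N,D)$.*

*(b) Any real table $q\mapsto v_q$ on the integers $0\le q<N^2D$, with size $(3N,3D)$.*

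*(c) The map $i\mapsto y_i$ on the integers $0\le i<(ND)^2$, with size $(7mN,(m+7)D)$, whenever $(y_i)_{i\ge0}$ is an integer sequence with $|\Delta^my_i|<2^m$ for all $i$.*

*Proof.* (a) Use long division. For $t=D-1,\dots,0$, the current remainder $z<N^{t+1}$ has leading digit $d=\sum_{j=1}^{N-1}\mathbb I\{z\ge jN^t\}$. One round computes $d$ and $dy$ with $2(N-1)$ gates, and carries $z$, $y$ and a running total. Subtract $N^td$ from $z$ and add $N^tdy$ to the total.

(b) Arrange the table in $ND$ rows $\mathbf v_0,\mathbf v_1,\dots$ of length $N$. By (a), $D$ rounds find the row $i=\lfloor q/N\rfloor$ and the column $j=q-Ni$. With $\mathbf v_{-1}=0$,
$$\mathbf v_i=\sum_{l=0}^{ND-1}\mathbb I\{i\ge l\}(\mathbf v_l-\mathbf v_{l-1}).$$
Accumulate this sum in $D$ rounds. The vectors $\mathbf v_l$ are constants, so a round needs only $N$ indicators, $N$ carried partial sums, and $i,j$. One more round selects entry $j$ of $\mathbf v_i$ by the same telescoping identity, with $N$ gates.

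(c) Cut the sequence into blocks of length $D$. For block $q$, store the $m+1$ numbers
$$y_{qD},\ \dots,\ y_{qD+m-1},\qquad z_q=\sum_{t=0}^{D-1}\frac{\Delta^my_{qD+t}+2^m}{2^{(m+1)(t+1)}}.$$
The numerators are the digits of $z_q\in[0,1)$ in base $2^{m+1}$. Given $i$, find $q=\lfloor i/D\rfloor$ and $r=i-qD$ in $2D$ rounds by (a). Retrieve the stored numbers in $3D$ rounds by parallel copies of (b), with at most $3(m+1)N+1\le7mN$ gates per round.

Start with $z=z_q$ and a total equal to $y_{qD}$. At step $t=0,\dots,D-1$ we hold the window $y_{qD+t},\dots,y_{qD+t+m-1}$. Apply (a) in base $2$ to $2^{m+1}z$. In $m+1$ rounds this yields the next digit, and its fractional part becomes the new $z$. The digit gives $\Delta^my_{qD+t}$, so $y_{qD+t+m}$ is an affine function of the digit and the window. In one more round, add
$$\mathbb I\{r\ge t+1\}(y_{qD+t+1}-y_{qD+t})$$
to the total and shift the window.

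The final total is $y_{qD+r}=y_i$. Decoding uses at most $m+8\le7mN$ gates per round, and there are at most $2D+3D+(m+2)D$ rounds in all. ∎

**Lemma 3.** *Let $e$ be $(\gamma,R)$-smooth on $\mathbb R^s$ and let $m=\lceil\gamma\rceil$. Some program of size $(8(m+s)^{s+1}N,\ 10m^2D)$ approximates $e$ on $[-2R,2R]^s$ within $C(ND)^{-2\gamma/s}$, where $C$ depends only on $\gamma,s,R$.*

*Proof.* After an affine change of variables and multiplication by a fixed smooth cutoff, we may assume that the inputs lie in $[1/3,2/3]^s$ and that $e$ vanishes outside $(1/4,3/4)^s$. Put $K=\lfloor(ND)^{2/s}\rfloor\le N^{2D}$. It suffices to achieve error $CK^{-\gamma}$. If $K<4m$, the zero function does so. Assume therefore that $K\ge4m$.

*Encoding.* For $k\in\{0,\dots,K-1\}^s$, let $\iota(k)=\sum_lk_lK^{l-1}$ and $F_{\iota(k)}=e(k/K)$. Set $F_i=0$ for $i\ge K^s$. We claim that
$$|\Delta^mF_i|\le\zeta:=CK^{-\gamma}\quad\text{for all }i.$$
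Along one grid line, $\Delta^{m-1}F_i$ is $K^{-(m-1)}$ times an average of $\partial_1^{m-1}e$. By the Hölder condition, one more difference gains a factor $CK^{-(\gamma-m+1)}$. If the indices $i,\dots,i+m$ cross the end of a line, all their values vanish because $m\le K/4$. This proves the claim.

The integers $y_i=\lfloor F_i/\zeta\rfloor$ consequently satisfy $|\Delta^my_i|<1+2^{m-1}\le2^m$. Since $K^s\le(ND)^2$, Lemma 2(c) retrieves every rounded grid value.

*Interpolation.* Write $Kx=k+t$ with $k$ integral and $t\in[0,1)^s$. Let $I=\{\nu\in\mathbb Z_{\ge0}^s:\sum_l\nu_l<m\}$. Then $|I|\le m^s$, and $k+I$ lies in the grid. By Newton's forward-difference formula, there is a unique polynomial $P$ of total degree less than $m$ with
$$P(\nu)=\zeta y_{\iota(k+\nu)},\qquad\nu\in I,$$
and its coefficients are fixed linear functions of these values.

The Taylor polynomial $P_0$ of degree $m-1$ of $v\mapsto e((k+v)/K)$ at zero has error at most $CK^{-\gamma}$ on $[0,m]^s$. Thus $|P-P_0|\le CK^{-\gamma}$ on $I$, and hence also on $[0,1]^s$. Put $Q=N^{2mD}\ge K^m$ and $\tilde t=\lfloor Qt\rfloor/Q$, coordinatewise. Then
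$$|P(\tilde t)-e(x)|\le CK^{-\gamma}+CQ^{-(\gamma\wedge1)}\le CK^{-\gamma}.$$

*Computation.* We compute $P(\tilde t)$ in three stages. In the last, each term of $P$ is obtained from its coefficient by at most $m-1$ exact multiplications $y\mapsto\tilde t_ly=\lfloor Qt_l\rfloor y/Q$.

| Stage | Tool | Gates per round | Rounds |
|---|---|---|---|
| Find $k$ and $t$ | Lemma 2(a) | $3sN$ | $2D$ |
| Retrieve $y_{\iota(k+\nu)}$ for $\nu\in I$ | Lemma 2(c) | $7m^{s+1}N+s$ | $(m+7)D$ |
| Evaluate the terms of $P(\tilde t)$ | Lemma 2(a) | $3m^sN+s$ | $2m(m-1)D$ |

Each gate count is at most $8(m+s)^{s+1}N$, and the rounds sum to $(2m^2-m+9)D\le10m^2D$. ∎

*Proof of Proposition 1.* Take
$$D=\Big\lfloor\frac{L}{11\sum_um_u^2}\Big\rfloor\ge1,\qquad N=\Big\lfloor\frac{W}{16\max_uk_{u+1}(m_u+s_u)^{s_u+1}}\Big\rfloor\ge2,$$
so that $ND\ge cn^{1/2-\rho}$. Replace every component of $f=e_J\circ\dots\circ e_1$ by its program from Lemma 3. For large $n$, each program has error at most $R$, so all intermediate values stay in $[-2R,2R]$.

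The largest error $E_u$ after $u$ levels satisfies $E_0=0$ and
$$E_u\le CE_{u-1}^{\gamma_u\wedge1}+C(ND)^{-2\gamma_u/s_u}.$$
Since $t\mapsto t^{\gamma_u\wedge1}$ is subadditive,
$$E_J\le C\sum_u(ND)^{-2\tilde\gamma_u/s_u}\le C(ND)^{-2\tilde\gamma/\tilde s}\le Cn^{-\rho}.$$

By Lemma 1, a network of width at most $W$ with at most $10D\sum_um_u^2\le L-1$ hidden layers reproduces this program at $x_1,\dots,x_n$. Append the layer $y\mapsto\sigma(y+R)-\sigma(y-R)-R$, which truncates to $[-R,R]$ and does not increase the error. Fill unused layers with $y=\sigma(y)-\sigma(-y)$, and give unused units zero weights. ∎

### S.3 Proof of Theorem 2

We keep the notation of Section S.1 and let $\psi(t)=t^2/(2+|t|)$. This function is even and convex, with $\min(t^2,|t|)/3\le\psi(t)\le\phi(t)$. Convexity and $\psi(3t)\le9\psi(t)$ give $\psi(t_1+t_2+t_3)\le3\sum_l\psi(t_l)$.

For $n\ge3$ and indices modulo $n$, we have $u_{ii}=u_{i,i+1}+u_{i+2,i}-u_{i+2,i+1}$. Hence $\sum_{i,j}\psi(u_{ij})\le10\sum_{i\ne j}\psi(u_{ij})$. By balance, $a_i$ is the mean of row $i$ of the full array $(u_{ij})$ minus half its grand mean. The same holds for $b_j$ and column $j$. Jensen's inequality thus gives $n\sum_k\psi(w_k)\le C\sum_{i\ne j}\psi(u_{ij})$. By (5), for some $c_1>0$,
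$$\mathcal E(w)\ge\sum_{k=1}^{2n}\{2c_1n\psi(w_k)-S_kw_k\}.$$

Each $S_k$ is a centered Poisson variable with $\mathbb ES_k^4\le Cn^2$, so $\max_k|S_k|\le c_1n/3$ with probability $1-O(1/n)$. On this event,
$$S_kw_k\le c_1n\psi(w_k)+CS_k^2/n.$$
For $|w_k|\ge1$ this follows from $\psi(w_k)\ge|w_k|/3$, and for $|w_k|<1$ from the arithmetic–geometric mean inequality. Together with (9), it gives
$$\sum_k\psi(\hat w_k)\le C(\|w^*\|^2+V^2). \tag{10}$$

(a) After truncation, coordinate $k$ of the scaled error is at most $\min(|\hat w_k|,2R/c_0)$ in absolute value. Its square is at most $C\psi(\hat w_k)$, so (10) proves the claim.

(b) If $X$ has rank $n$, every vector of nodal values is attained by a linear function, and hence by a plain network. Thus (4) holds for every balanced $w^*$. Taking $w^*=0$ in (10) gives $\sum_k\psi(\hat w_k)=O_p(1)$. This implies $\max_k|\hat w_k|=O_p(1)$, and then $\|\hat w\|=O_p(1)$. Therefore $\hat B=O_p(Z_n)$ and $\|\hat\eta-\eta_0\|_{n,2}=O_p(Z_n/\sqrt n)$.

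For the lower bound, the out-degrees are independent, so $\sum_{i\le n}S_i^2$ has mean at least $cn^2$ and variance $O(n^3)$. Hence $\|S\|\ge cn$ with probability tending to one. The vector $S$ is balanced because total out-degree equals total in-degree. Taking $w^*=tS/\|S\|$ with $0<t\le1$ in (4), and using (5) and (7), gives
$$-\|S\|\,\|\hat w\|\le\mathcal E(\hat w)\le Cnt^2-t\|S\|+\epsilon_n.$$
For a sufficiently small fixed $t$ and $\epsilon_n=o(n)$, it follows that $\|\hat w\|\ge t/2$ with probability tending to one. Multiplying by $Z_n/\sqrt n$ completes the proof. ∎
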